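# Weakly continuous predictions for random trees, and a speciation model for beta-splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two branchings in quick succession cannot in practice be told from one multiple branching. It is therefore natural to require that the predictive distribution of a new leaf be weakly continuous in the observed dated tree. We find all models with this property in three classes, each of which also contains the trivial star tree. Among exchangeable, consistent, time-homogeneous Markov splitting processes, they are the trees whose lineages are pilgrim processes, the only binary one being Aldous's critical beta-splitting tree. Among exchangeable coalescents, they are the Kingman and Beta$(1,\rho)$ coalescents. Among fragmentations whose speed is a positive, continuous, polynomially bounded function of mass $m$, they are the pilgrim trees and the beta-splitting trees run at speed $m^{\beta+1}$.

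We then construct a birth–death process with a heritable turnover rate whose surviving species, given their number, form exactly a beta-splitting cladogram. The construction covers $-3/2\le\beta\le0$, including the critical value $\beta=-1$. No other $\beta$ can arise from independently evolving species whose rates depend on a Markov trait inherited unchanged at speciation.

## 1. Introduction

A prediction should not hinge on a feature of the data that no instrument could resolve. For survival times, that feature is the difference between an exact tie and a near tie. Dempsey and McCullagh (2014a, b) showed that the only Markov survival processes whose predictions ignore this difference are the pilgrim process and its iid limit. The same issue arises for a dated tree. When an internal edge is very short, neither its existence nor the order of the branchings at its ends can be established.

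Dempsey and McCullagh (2014a) used this idea to address a question of Aldous (1996). In the beta-splitting model with parameter $\beta>-2$, a set divides into two given parts of sizes $i$ and $j$ with probability proportional to $B(i+\beta+1,j+\beta+1)$. We use Aldous's parameter throughout; theirs is larger by one. The Yule model is $\beta=0$ and the uniform model is $\beta=-3/2$, but observed phylogenies are fitted better by $\beta\approx-1$ (Blum and François, 2006). Aldous asked whether this is an accident. Dempsey and McCullagh observed that, among binary Markov branching models of Gibbs form, continuity of predictions points to $\beta=-1$.

That observation leaves two questions open. The Gibbs assumption already confines the model to the beta family (McCullagh, Pitman and Winkel, 2008), so it is unclear what continuity achieves by itself. Continuity also supplies no process of speciation and extinction that would generate the tree.

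We answer both questions. Continuity alone reduces three infinite-dimensional classes of exchangeable trees to short explicit lists. For fragmentations it produces the whole beta family, and it fixes the rate at which a clade of given size must split. The generalized pilgrim process, used as the law of a heritable turnover rate, then gives an exact forward-time model for every $\beta$ between the uniform and Yule values. Two inequalities show that these values are the limits of what heritable traits can produce within the beta family.

### 1.1 Outline

Section 2 defines weak continuity and describes the pilgrim tree. Section 3 states the classification theorems, whose proofs are in the Appendix. Section 4 discusses earlier work. Section 5 gives the speciation model and its converse, and can be read independently of the Appendix.

## 2. The pilgrim tree

By a *tree* we mean an exchangeable right-continuous process $(\Pi_s)_{s\ge0}$ of partitions of $\mathbb N$, of one of two kinds. A *splitting* tree starts from one block and becomes finer. A *merging* tree starts from singletons and becomes coarser.

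Let $T_{ij}$ be the time at which $i$ and $j$ separate, or merge, assumed positive and finite. The sample tree is $T[n]=(T_{ij})_{i<j\le n}$. Write $D_n$ for the support of its distribution in $(0,\infty)^{\binom n2}$.

**Definition 2.1.** A tree has *weakly continuous predictions* if, for each $n\ge2$, the conditional distribution of $T[n+1]$ given $T[n]=t$ has a version that is weakly continuous in $t\in D_n$.

The set $D_n$ includes trees in which internal edges have shrunk to zero. All resolutions of a multiple branching that the model allows must therefore give the same prediction in the limit. The *star*, in which all $T_{ij}$ are equal, has the property trivially.

For a less trivial example, fix $0<\rho\le1$ and $\nu>0$, and write $x^{\uparrow n}=x(x+1)\cdots(x+n-1)$. In the *pilgrim tree*, blocks split independently. A block of size $m$ splits into a given partition with sizes $m_1,\ldots,m_k$, $k\ge2$, at rate

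$$
\nu\,(1-\rho)^{k-2}\,(k-2)!\;\frac{\prod_{l}\rho^{\uparrow(m_l-1)}}{\rho^{\uparrow(m-1)}}. \tag{2.1}
$$

These rates are consistent under sampling because $\sum_l(m_l-1+\rho)+(k-1)(1-\rho)=m-1+\rho$.

The tree can be built one traveller at a time. On a road used by $m$ predecessors, a traveller turns off at rate $\nu/(m-1+\rho)$ and opens a road of his own. At a fork where those predecessors divided into groups of sizes $m_1,\ldots,m_k$, he takes road $l$ with probability $(m_l-1+\rho)/(m-1+\rho)$. Otherwise he opens a new road at the fork.

If $R_i(s)$ counts the $j\le n$, $j\ne i$, with $T_{ij}>s$, these factors telescope to

$$
\operatorname{pr}(T_{i,n+1}>s\mid T[n])=\frac{\rho+R_i(s)}{\rho+n-1}\exp\Bigl(-\int_0^s\frac{\nu\,du}{\rho+R_i(u)}\Bigr).
$$

Thus the times at which others part from a given traveller form a pilgrim process. For $\rho=1$ the tree is binary, and it is the beta-splitting tree with $\beta=-1$.

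## 3. Key behavior

### 3.1 Markov trees

A tree is a *Markov tree* if each restriction to $[n]$ is a time-homogeneous Markov chain whose rates $q(\pi,\pi')$ are invariant under relabeling and consistent. Consistency means that, for $\pi'\ne\pi$ and every extension $\tilde\pi$ of $\pi$ to $[n+1]$,

$$
q(\pi,\pi')=\sum_{\tilde\pi'\text{ extending }\pi'}q(\tilde\pi,\tilde\pi'). \tag{3.1}
$$

Different blocks need not evolve independently and may split at the same instant. The merging Markov trees are the $\Xi$-coalescents of Schweinsberg (2000).

Those without simultaneous mergers are the $\Lambda$-coalescents of Pitman (1999). In these, $k$ given blocks out of $b$ merge at rate $\int x^{k-2}(1-x)^{b-k}\Lambda(dx)$.

**Theorem 3.1.**

1. *A splitting Markov tree has weakly continuous predictions if and only if it is a star or a pilgrim tree.*
2. *A merging Markov tree has weakly continuous predictions if and only if it is a star, Kingman's coalescent at some speed, or the $\Lambda$-coalescent with $\Lambda(dx)=\nu(1-x)^{\rho-1}dx$ for some $\nu,\rho>0$.*

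In part 1, both the independence of clades and the Gibbs form are conclusions. In part 2, the case $\rho=1$ is the Bolthausen–Sznitman coalescent.

### 3.2 Rates that depend on size

A *homogeneous fragmentation* $\Pi^0$ is a splitting Markov tree with independent blocks. It is determined by an erosion coefficient $c\ge0$ and a dislocation measure $\varpi$, not both zero (Bertoin, 2006, Chapter 3). Each particle leaves its block alone at rate $c$. At rate $\varpi(ds)$, a block is divided by the paintbox with frequencies $s_1\ge s_2\ge\cdots$, where

$$
s_1<1,\qquad \sum_i s_i\le1,\qquad \int(1-s_1)\,\varpi(ds)<\infty .
$$

The *mass* of a block is its asymptotic frequency. Let $X_i^0(u)$ be the mass at time $u$ of the block containing $i$.

Take a continuous function $\tau:(0,1]\to(0,\infty)$ with $\tau(m)=O(m^{-K})$ for some $K\ge0$. Running each block of mass $m$ at speed $\tau(m)$ gives the *$(\tau,c,\varpi)$-fragmentation* of Haas (2003):

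$$
T_{ij}=\int_0^{T^0_{ij}}\frac{du}{\tau(X_i^0(u))}.
$$

The choice $\tau(m)=m^\alpha$ gives all self-similar fragmentations (Bertoin, 2002). The masses are not observed, so the sample tree is in general not Markov.

**Theorem 3.2.** *Let $\tau$ be positive, continuous and polynomially bounded as above. A $(\tau,c,\varpi)$-fragmentation has weakly continuous predictions if and only if one of the following holds.*

1. *It is a star.*
2. *$\Pi^0$ is a pilgrim tree and $\tau$ is constant.*
3. *For some $\beta>-2$ and $\nu>0$, $\Pi^0$ is binary with splitting rates $\nu B(i+\beta+1,j+\beta+1)$, and $\tau(m)\propto m^{\beta+1}$.*

**Remark 1.** Each beta-splitting rule has exactly one speed function, up to a constant, that makes its predictions continuous. For $\beta=-3/2$ the result is the Brownian continuum random tree. The value $\beta=-1$ is distinguished by the fact that its speed does not depend on mass. The non-Brownian stable trees do not have continuous predictions.

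**Remark 2.** The comb appears in the list of Dempsey and McCullagh (2014a), but it does not satisfy Definition 2.1. With labelled leaves, the three resolutions of its final triple give different predictions; see Appendix A.2.

## 4. Connections with the literature

### 4.1 Exchangeable trees

The closest results are the survival theorem and the Gibbs tree theorem of Dempsey and McCullagh (2014a, b). Their telescoping of hazard atoms is the starting point for the proof of Theorem 3.1.

The models in our lists are known; what is new is that continuity characterizes them.

- The rates (2.1) are the case $(\alpha,\theta)=(1-\rho,\rho-1)$ of the Gibbs trees of McCullagh, Pitman and Winkel (2008). They are also the instantaneous splitting rates of Ruelle's cascades (Basdevant, 2006).
- For $\rho=1$ the sequential rule appears in Neal (2003) and Aldous and Janson (2024). Knowles and Ghahramani (2011) give a version with multiple branchings.
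- For $-2<\beta<-1$, the trees in Theorem 3.2(3) are the scaling limits found by Haas, Miermont, Pitman and Winkel (2008).

One step in the proof of Theorem 3.2 is a symmetric case of the characterization of the Dirichlet distribution by neutrality (Darroch and Ratcliff, 1971). We prove it using the affine-weight argument of McCullagh, Pitman and Winkel.

### 4.2 Models of speciation

Heard (1996) showed by simulation that evolving speciation rates unbalance trees. Trait-dependent birth–death processes are now a standard tool (Maddison, Midford and Otto, 2007).

Steel and McKenzie (2001) and Pinelis (2003) obtained the uniform model from species that cease to speciate. The endpoint $\beta=-3/2$ of our construction is a model of that kind.

Blum and François (2006) and Sainudiin and Véber (2016) give forward models with $\beta>-1$, in which a beta variable divides the parent's speciation rate between its daughters. In Section 5 the daughters are identical at birth. We know of no earlier model of this type that gives $\beta=-1$ exactly. The moment calculation there is a case of the many-to-few formula (Harris and Roberts, 2017).

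## 5. From the pilgrim process to speciation

**Definition 5.1.** In a *heritable-trait model*, each species carries a trait that evolves as a time-homogeneous càdlàg Markov process on a Polish space. A species with trait $y$ dies at rate $d(y)$. At rate $b(y)$ it is replaced by two daughters, both with trait $y$, which then evolve independently.

The rates are measurable and bounded on compact sets. There is one founder, and the total number of speciations is assumed almost surely finite. The *survivors* are the species that never split or die. We write $Z$ for their number and label them uniformly at random.

Observation at a fixed date is included, by making time part of the trait and setting both rates to zero after that date.

The link with Section 3 is that the probabilities attached to two identical daughters are multiplied together. Multiplication is associative, so the order of branchings separated by an edge of length zero does not matter. This suggests looking among these models for the trees of Theorem 3.2.

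### 5.1 An exact model

For $\beta>-2$, define

$$
\zeta(n)=\sum_{j=0}^{n-1}\frac{(2\beta+3)^{\uparrow j}}{(\beta+2)^{\uparrow(j+1)}}. \tag{5.1}
$$

A *cladogram* is a rooted binary tree with labelled leaves and no dates. For an internal node $v$, let $n_v$ be the number of leaves below it.

**Lemma 5.2.** *The beta-splitting probability of a cladogram $\mathbf c$ with $n$ leaves is*

$$
p_\beta(\mathbf c)=\frac1{(\beta+2)^{\uparrow(n-1)}}\prod_v\frac1{\zeta(n_v-1)}. \tag{5.2}
$$

*Proof.* Put $\alpha=\beta+1$ and $\lambda_n=\frac12\sum_{i=1}^{n-1}\binom ni B(i+\alpha,n-i+\alpha)$. For $\alpha>0$, the binomial theorem gives $\lambda_n=B(1+\alpha,\alpha)-B(n+\alpha,\alpha)$. Hence, for $n\ge2$,

$$
\frac{\lambda_n\,\Gamma(n+2\alpha)}{\Gamma(n+\alpha)\Gamma(1+\alpha)}
=\frac1\alpha\Bigl\{\frac{(1+2\alpha)^{\uparrow(n-1)}}{(1+\alpha)^{\uparrow(n-1)}}-1\Bigr\}=\zeta(n-1).
$$

The outer expressions are analytic on $\alpha>-1$, so they agree there. A given split of $n$ into $i$ and $j$ thus has probability

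$$
\frac{\Gamma(i+\alpha)\Gamma(j+\alpha)}{\Gamma(n+\alpha)\Gamma(1+\alpha)\,\zeta(n-1)}.
$$

The gamma factors telescope over the nodes. ∎

For $-3/2\le\beta\le0$, the sequence $\zeta$ is the characteristic index of a Markov survival process. That is, there is a process $r_s$ such that $-\log(r_s/r_0)$ is a possibly killed subordinator and

$$
E(r_s^n)=r_0^n\,e^{-s\zeta(n)}. \tag{5.3}
$$

For $-3/2<\beta<0$, this process is multiplied by a factor $x\in(0,1)$ at rate

$$
\frac{x^{2\beta+2}(1-x)^{-\beta-2}}{(\beta+2)\,B(2\beta+3,-\beta)}\,dx .
$$

Indeed, integrating $x^j(1-x)$ against this measure gives the $j$th term of (5.1). So $r_s/r_0$ is the random survival curve of a generalized pilgrim process.

For $\beta=-1$ the jump rate is $dx/(1-x)$, which is the pilgrim process with $\rho=1$. For $\beta=0$ we have $r_s=r_0e^{-s/2}$. For $\beta=-3/2$, the process stays constant until it drops to zero, which happens at rate $2$.

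**Theorem 5.3.** *Let $-3/2\le\beta\le0$ and $r_0>0$. Take $r_s$ as the trait, with speciation and extinction rates $b(r)=d(r)=r$. Then*

$$
\operatorname{pr}(Z=n)=\frac{(\beta+2)^{\uparrow(n-1)}}{n!}\,\frac{(2r_0)^{n-1}}{(1+2r_0)^{n+\beta+1}},\qquad n\ge1 .
$$

*Given $Z=n$, the cladogram of the survivors has exactly the distribution $p_\beta$.*

*For $\beta=-1$, the distribution of $Z$ given $Z\ge1$ is Fisher's log-series. In that case the dated tree of the survivors, given $Z=n$, is the $n$-leaf pilgrim tree with $\rho=\nu=1$.*

*Proof.* The rates are bounded by $r_0$. Since $b=d$, the mean measure of the traits alive at time $s$ is the distribution of $r_s$. The expected numbers of speciations and of extinctions therefore both equal $r_0/\zeta(1)$. So Definition 5.1 applies, and $E(Z)=1$.

Let $\Psi_t(r)\,dt$ be the expected number of ordered $n$-tuples of distinct survivors whose dated tree is in $dt$, for a founder with trait $r$. For a single leaf, $\Psi=1$.

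Suppose that $t$ has a root edge of length $\ell$ followed by subtrees $t'$ and $t''$. The most recent common ancestor splits at rate $r_\ell$, and its daughters can be assigned to the subtrees in two ways. Hence

$$
\Psi_t(r)=E_r\{2r_\ell\,\Psi_{t'}(r_\ell)\,\Psi_{t''}(r_\ell)\}.
$$

By induction and (5.3),

$$
\Psi_t(r)=(2r)^{n-1}\prod_v e^{-\ell_v\zeta(n_v-1)}, \tag{5.4}
$$

where $\ell_v$ is the length of the edge above $v$.

Let $N_{\mathbf c}$ be the number of ordered $n$-tuples with cladogram $\mathbf c$. Integrating (5.4) and using (5.2),

$$
E(N_{\mathbf c})=m_n\,p_\beta(\mathbf c),\qquad m_n=(2r_0)^{n-1}(\beta+2)^{\uparrow(n-1)}.
$$

Now sum this identity, for $n+j$ leaves, over the cladograms that restrict to $\mathbf c$. Beta-splitting is consistent under sampling, so

$$
E\Bigl\{N_{\mathbf c}\binom{Z-n}{j}\Bigr\}=\frac{m_{n+j}}{j!}\,p_\beta(\mathbf c).
$$

Multiply by $(z-1)^j$ and sum over $j$. For $1\le z<1+1/(2r_0)$ all terms are nonnegative, and

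$$
E(N_{\mathbf c}\,z^{Z-n})=m_n\,p_\beta(\mathbf c)\,\{1-2r_0(z-1)\}^{-(n+\beta+1)}.
$$

The left side is a power series in $z$ with nonnegative coefficients. It therefore converges for $|z|<1+1/(2r_0)$, and the identity holds throughout that disc. At $z=0$ the left side is $n!\operatorname{pr}(Z=n,\text{ cladogram }\mathbf c)$. This proves the first two assertions.

For $\beta=-1$, the total rate in (2.1) with $\rho=\nu=1$ is $\zeta(m-1)$. So the pilgrim tree has density $\prod_v e^{-\ell_v\zeta(n_v-1)}/(n-1)!$, and (5.4) at $r=r_0$ is $m_n$ times this density. The dated pilgrim tree is consistent under sampling, so the same argument applies with $\mathbf c$ replaced by any Borel set of dated trees. ∎

### 5.2 What heritable traits cannot produce

**Theorem 5.4.** *In any heritable-trait model, let $P(\mathbf c)$ be the probability that the cladogram of all survivors is $\mathbf c$. Then*

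$$
P\{(12)(34)\}\le2\,P\{((12)3)4\},
$$

$$
P\{((12)3)((45)6)\}\le P\{(12)((34)(56))\}.
$$

*Proof.* For $\mathbf c$ with $n$ leaves, let $\Phi_{\mathbf c}(y)=n!\,P(\mathbf c)$ when the founder has trait $y$. Write $\Phi_1,\Phi_2,\Phi_3$ for the cladograms with one, two and three leaves, and $\Phi_{22}$ for $(12)(34)$.

Let $e(y)$ be the probability of no survivors. With $Y_i(s)$ denoting the traits alive at time $s$, put

$$
H_sf(y)=E_y\sum_i f(Y_i(s))\prod_{l\ne i}e(Y_l(s)),\qquad
\mathcal Hf=\int_0^\infty H_s(2bf)\,ds .
$$

Decomposing at the most recent common ancestor of the survivors gives $\Phi_{(\mathbf c,\mathbf c')}=\mathcal H(\Phi_{\mathbf c}\Phi_{\mathbf c'})$.

On the event $Z=1$, let $Y_s$ be the trait along the survivor's ancestral line, and put $A=\int_0^\infty 2b(Y_s)\Phi_1(Y_s)\,ds$. For nonnegative $f$ and $g$, the branching property gives

$$
E_y\{f(Y_s);Z=1\}=H_s(f\Phi_1)(y),
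$$

$$
E_y\{f(Y_s)g(Y_{s+u});Z=1\}=H_s\{fH_u(g\Phi_1)\}(y).
$$

Hence $E_y(A;Z=1)=\Phi_2(y)$ and $E_y(A^2;Z=1)=2\Phi_3(y)$. The Cauchy–Schwarz inequality gives $\Phi_2^2\le2\Phi_1\Phi_3$. Applying $\mathcal H$ proves the first claim.

Since $\mathcal H$ is a positive kernel, Cauchy–Schwarz also gives

$$
\Phi_3^2=\{\mathcal H(\Phi_1\Phi_2)\}^2\le\mathcal H(\Phi_1^2)\,\mathcal H(\Phi_2^2)=\Phi_2\Phi_{22}.
$$

Applying $\mathcal H$ proves the second claim. ∎

**Corollary 5.5.** *Let $\beta>-2$. There is a heritable-trait model in which, for every $n\ge1$, $\operatorname{pr}(Z=n)>0$ and the cladogram given $Z=n$ has distribution $p_\beta$, if and only if $-3/2\le\beta\le0$.*

*Proof.* Theorem 5.3 gives existence. For the converse, put

$$
a=\frac{2\beta+3}{\beta+3},\qquad a'=\frac{2\beta+4}{\beta+4}.
$$

Then $\zeta(1):\zeta(2):\zeta(3)=1:(1+a):(1+a+aa')$.

By (5.2), the first inequality of Theorem 5.4 says $1+a\le2$, that is, $\beta\le0$. The second says $a(1+a-a')\ge0$. Since

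$$
1+a-a'=(\beta+2)\Bigl(\frac3{\beta+3}-\frac2{\beta+4}\Bigr)>0,
$$

this means $\beta\ge-3/2$. ∎

## 6. Summary

Apart from the star, weak continuity of predictions leaves only the pilgrim trees among splitting Markov trees, and only the Kingman and Beta$(1,\rho)$ coalescents among merging ones. Allowing a fragmentation to run at a continuous, polynomially bounded speed adds exactly the beta-splitting family.

Heritable traits produce the members of that family between the uniform and Yule models, and no others. The critical tree arises, with its dates, when every species has zero net growth and its turnover rate declines like the survival curve of a pilgrim process. Whether real turnover rates behave in this way is an empirical question that we do not address.

## Appendix A. Technical arguments

### A.1 Proof of Theorem 3.1

Let $\pi$ be a partition of $[n]$, and let $C$ be a nonempty subset of one of its blocks. Write $\pi+C$ for the extension in which $n+1$ joins that block, and $\pi+\emptyset$ for the extension in which it is alone.

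By (3.1), the total rate of leaving an extension of $\pi$ is the rate of leaving $\pi$ plus the rate of moving to another extension of $\pi$. Dividing path densities shows that, given $T[n]$, the restriction to $[n+1]$ is an inhomogeneous Markov chain. While the smaller chain rests at $\pi$, the larger one moves among the extensions of $\pi$ with rates $q$. When the smaller chain jumps to $\pi'$, the larger one moves by the stochastic matrix

$$
J_{\pi,\pi'}(\tilde\pi,\tilde\pi')=q(\tilde\pi,\tilde\pi')/q(\pi,\pi').
$$

**Sufficiency.** The matrices for the listed models are as follows.

- In the pilgrim tree, the new particle passes from a block $C$ to a sub-block $C'$ with probability $(|C'|-1+\rho)/(|C|-1+\rho)$.
- In the Beta$(1,\rho)$ coalescent, suppose that $b$ blocks become $b'$. A lone new particle joins a block formed from $k$ old blocks with probability $(k-1)/(b-1+\rho)$. It stays alone with probability $(b'-1+\rho)/(b-1+\rho)$.
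- In Kingman's coalescent, a lone new particle stays alone at each jump.

These formulas define $J_{\pi,\pi'}$ for all comparable pairs, and they satisfy $J_{\pi,\pi'}J_{\pi',\pi''}=J_{\pi,\pi''}$. So they define a predictive distribution at every $t\in D_n$.

As $t'\to t$, the jump times of $t'$ cluster at those of $t$. Within a cluster, the transition matrices between jumps tend to the identity. The distribution of the larger chain therefore converges at any finite set of times that are not entries of $t$. This gives weak convergence of $T[n+1]$.

**A necessary condition.** A *path* is a sequence of transitions, and its *weight* is the product of their rates. Weak continuity implies the following.

> **(F)** Consider paths $\pi_0\to\cdots\to\pi_r=\pi$ of positive weight from the initial partition of $[n]$. The row of $J_{\pi_0,\pi_1}\cdots J_{\pi_{r-1},\pi_r}$ indexed by the initial partition of $[n+1]$ depends only on $\pi$.

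To see this, continue from $\pi$ to the terminal partition by a fixed path of positive weight, at fixed times greater than $h>0$. The jump times of the combined path have a positive density, and the conditional distribution described above is continuous in them. It therefore agrees with the continuous version on this set of trees.

Let the first $r$ times tend to $h$. The limiting tree does not depend on the path to $\pi$. Consider the event that the larger chain is in its initial state at $h-\delta$ and in state $\tilde\pi$ at $h+\delta$. It is a continuity set for all but countably many $\delta$, so its limiting probability does not depend on the path. Letting $\delta\to0$ gives (F).

We also use the fact that, by (3.1), every extension of a transition of rate zero has rate zero.

**Splitting trees.** By (3.1), deleting a singleton block does not change a rate. Let $a_b$ be the rate at which a given particle leaves $b$ others, which stay together.

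The rates of first splits that separate $1$ and $2$ define a finite measure on partitions of $\mathbb N$, exchangeable in $3,4,\ldots$. By de Finetti's theorem, $a_b$ is the moment of order $b-1$ of a finite measure on $[0,1]$. If $a_2=0$, the first split always produces singletons and the tree is a star. Assume from now on that $a_2>0$, so that every $a_b>0$.

Given a path from the one-block partition to $\pi$, and a block $C$ of $\pi$, we may let $n+1$ accompany $C$ throughout. By (F), this multiplies the weight by a factor $g(\pi,C)$ that does not depend on the path.

Call a transition *binary* if it splits one block in two and does nothing else. We claim that all binary paths from one block to $n$ singletons have the same weight.

The claim is trivial for $n=2$. A binary path on $[n+1]$ ends by splitting a pair, which we may label $\{1,n+1\}$. Its weight is $a_1\,g(1|\cdots|n,\{1\})$ times the weight of a binary path on $[n]$. The claim follows by induction. Removing particles one at a time shows that the common weight is $a_1\cdots a_{n-1}>0$.

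All binary rates are therefore positive, and all binary paths from a given $\pi$ to singletons have a common weight $1/V(\pi)$. Write

$$
q(\pi,\pi')=w(\pi,\pi')\,V(\pi')/V(\pi),
$$

so that $w=1$ for binary transitions.

Compare a binary path to $\pi'$ through $\pi$ with the path that jumps directly from $\pi$ to $\pi'$. Condition (F) gives $w(\pi+C,\pi'+C)=w(\pi,\pi')$ for each block $C$ of $\pi'$. Singleton blocks of $\pi$ affect neither $V$ nor $w$. Hence $w$ depends only on the numbers of pieces into which blocks are split, and we write it as $w_k$, $w_{2,2}$, and so on.

Put $u_C(\pi)=V(\pi+C)/V(\pi)$, and apply (3.1) to $\pi+C$. If $\pi'$ splits only $C$, into $C_1,\ldots,C_k$, then

$$
w_k\,u_C(\pi)=w_k\sum_l u_{C_l}(\pi')+w_{k+1}. \tag{A.1}
$$

If $\pi'$ is a binary split of another block, then

$$
u_C(\pi)=u_C(\pi')+w_{2,2}. \tag{A.2}
$$

At the partition into singletons, $u_{\{i\}}=1/a_1$.

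Now compute $u_{12}(12|34)$ in two ways. Splitting $34$ first gives $2/a_1+w_3+w_{2,2}$. Splitting $12$ first gives $2/a_1+w_3+2w_{2,2}$. Thus $w_{2,2}=0$. Any simultaneous split of two blocks restricts to this type on four particles, so none occurs.

Equations (A.1) and (A.2) now give

$$
u_C=\frac{|C|-1+\rho}{\nu},\qquad\text{where}\quad \frac1\nu=\frac1{a_1}+w_3,\quad \rho=\frac{\nu}{a_1}\in(0,1].
$$

They also give $w_{k+1}=(k-1)(1-\rho)w_k/\nu$. Therefore $V(\pi)=\prod_C\nu^{1-|C|}\rho^{\uparrow(|C|-1)}$, and the rates are (2.1).

**Merging trees.** Among $b$ blocks, let $\mu_b(k)$ be the rate of a given merger of $k$ blocks, with no other merger. Put $\mu_b=\mu_b(2)$, and let $\mu_b(2,2)$ be the rate of two given simultaneous pair mergers.

Suppose first that $\mu_{n+1}=0$, with $n\ge2$ minimal. Along a binary path from singletons to the one-block partition of $[n]$, the new particle cannot stay alone. By (F), $\mu_{n+1}(n)=0$.

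Every $\Xi$-coalescent consists of a Kingman component and mergers by paintboxes $s\neq0$ (Schweinsberg, 2000). The Kingman component vanishes because $\mu_{n+1}=0$. A paintbox contributes $\sum_i s_i^n(1-s_i)$ to $\mu_{n+1}(n)$, so almost every paintbox has $s_1=1$. The tree is a star.

Otherwise all $\mu_b$ are positive. Apply (F) to the probability that the new particle stays alone, comparing one jump with two pair mergers. This gives constants $w_3,w_{2,2}\ge0$ such that

$$
\mu_b(3)=w_3\,\mu_b\mu_{b-1},\qquad \mu_b(2,2)=w_{2,2}\,\mu_b\mu_{b-1}.
$$

Take $n=4$ and $\pi=12|34$. If $12$ merges first, particle $5$ ends in that block with probability

$$
\frac{\mu_5(3)}{\mu_4}+\frac{\mu_5}{\mu_4}\,\frac{\mu_4(2,2)}{\mu_3}=\mu_5(w_3+w_{2,2}).
$$

If $34$ merges first, the probability is

$$
\frac{2\mu_5(2,2)}{\mu_4}+\frac{\mu_5}{\mu_4}\,\frac{\mu_4(3)}{\mu_3}=\mu_5(w_3+2w_{2,2}).
$$

So $w_{2,2}=0$, and the tree is a $\Lambda$-coalescent.

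Consistency now reads $\mu_b=\mu_{b+1}+\mu_{b+1}(3)$, that is, $1/\mu_{b+1}-1/\mu_b=w_3$. Thus $\mu_b=\int(1-x)^{b-2}\Lambda(dx)$ is either constant or equal to $\nu/(b-2+\rho)$ with $\nu,\rho>0$. These moments identify the two remaining cases. ∎

### A.2 Proof of necessity in Theorem 3.2

Assume that the tree has weakly continuous predictions and is not a star.

Let $\kappa_k(dx)$ be the rate in $\Pi^0$ of splits that put $k$ given particles of a block into distinct blocks with relative masses $x_1,\ldots,x_k$. It is a finite symmetric measure on $[0,1]^k$. With the convention $0^0=1$, write

$$
x^{\mathbf n-1}=\prod_i x_i^{n_i-1},\qquad p(n_1,\ldots,n_k)=\int x^{\mathbf n-1}\,\kappa_k(dx).
$$

These are the splitting rates of $\Pi^0$. They satisfy

$$
p(i,j)=p(i+1,j)+p(i,j+1)+p(i,j,1). \tag{A.3}
$$

As in A.1, $a_b=p(b,1)>0$ for all $b$. Let $U$ be the intersection of $(0,1]$ with the support of the first marginal of $\kappa_2$. It is nonempty.

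Starting from mass $m$, let $Q_s(m,dz)$ be the distribution of the mass of a tagged particle's block at time $s$, restricted to $z>0$. Given that block's mass trajectory, each other particle is still in it with probability $z/m$, independently.

The Poisson construction of $\Pi^0$, followed by the time change, then gives the distribution of the first split of $n$ particles. It occurs at time $s$, from mass $z$, into a given partition with sizes $\mathbf n$ and relative masses $x$, with probability

$$
ds\;Q_s(m,dz)\,(z/m)^{n-1}\,\tau(z)\;x^{\mathbf n-1}\kappa_k(dx). \tag{A.4}
$$

The resulting blocks evolve independently from their masses.

Divide $[n]$ into sets $A_1,A_2,A_3$ of sizes $\mathbf n=(n_1,n_2,n_3)$. *Route 0* is a first split into these three sets. For $j=1,2,3$, *route $j$* is a first split separating $A_j$ from its complement $B$, followed by a first split of $B$ into the other two sets.

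Put $\gamma_0^m=\kappa_3$. For $j\ge1$, let $\gamma_j^m$ be the image of

$$
1\{u>0\}\;u\,\tau(mu)\;\kappa_2(du,dx_j)\,\kappa_2(dv,dv')
$$

when the other two coordinates of $x$ are set to $uv$ and $uv'$. Call route $j$ *usable* if $x^{\mathbf n-1}\gamma_j^1\ne0$ and either $j=0$ or $n-n_j\ge K+1$.

**Lemma A.1.** *If routes $j$ and $j'$ are usable, there is a constant $C>0$ such that*

$$
x^{\mathbf n-1}\gamma_j^m=C\,x^{\mathbf n-1}\gamma_{j'}^m\qquad\text{for all }m\in U\cup\{1\}.
$$

*Proof.* **Step 1: a continuous posterior.** Let $P_i$ be the limiting empirical distribution of $(T_{il})_{l>n}$, regarded as a measure on $[0,\infty]$. Then $P_i(s,\infty]$ is the mass of the block of $i$ at time $s$. Put $P=(P_1,\ldots,P_n)$.

For continuous $g_1,\ldots,g_r$, exchangeability gives

$$
E\Bigl\{\prod_l P_{i_l}(g_l)\Bigm|T[n]\Bigr\}=E\Bigl\{\prod_l g_l(T_{i_l,n+l})\Bigm|T[n]\Bigr\}.
$$

Each continuous predictive kernel is carried by the next support, since that support is closed. Composing these kernels shows that the right side has a continuous version on $D_n$.

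By the Stone–Weierstrass and Riesz theorems, the conditional distribution of $P$ given $T[n]$ therefore has a weakly continuous version $\Gamma$.

**Step 2: shrinking an edge.** Let $M_0$ be the distribution of $(T[n],P)$ restricted to route 0. For usable $j\ge1$, let $M_{j,\epsilon}$ be $\epsilon^{-1}$ times this distribution, restricted to route $j$ with the two splits at most $\epsilon$ apart. These events depend only on $T[n]$, so all these measures have conditional kernel $\Gamma$.

Suppose that the first split occurs at time $h$ from mass $m$, and gives $B$ the mass $mu$. Apply (A.4) to the second split. This writes $M_{j,\epsilon}$ as an average over the gap $\ell\in(0,\epsilon)$, with the factor

$$
(Z_\ell/mu)^{|B|-1}\,\tau(Z_\ell)\,1\{Z_\ell>0\},
$$

where $Z$ is a tagged mass started from $mu$.

As $\ell\to0$, this factor tends to $\tau(mu)$. It is bounded by a constant times $(mu)^{-K}$. The bound is integrable against the first split, because

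$$
m^{n-1-K}u^{|B|-1-K}\le m
$$

and (A.4) has total mass one for two particles.

The later subtrees can be built from fixed copies of $\Pi^0$. Since $\tau$ is continuous, their dates and the measures $P_i$ depend continuously on their starting times and masses.

By dominated convergence, $M_{j,\epsilon}$ converges weakly to a finite measure $M_j$, in which the second split is immediate and has weight $\tau(mu)$. Since $\Gamma$ is continuous, $M_j$ also has conditional kernel $\Gamma$.

**Step 3: comparing routes.** Under $M_j$, the variables $Y=(h,m,x)$ are functions of $(T[n],P)$. Namely, $h$ is the least entry of $T[n]$, $m=P_1[h,\infty]$, and $mx_i=P_a(h,\infty]$ for $a\in A_i$. The distribution of $Y$ is

$$
dh\;Q_h(1,dm)\,m^{n-1}\tau(m)\;x^{\mathbf n-1}\gamma_j^m(dx). \tag{A.5}
$$

Given $Y$, the distribution $L_Y$ of $T[n]$ is the same for every route. It consists of three independent subtrees started at time $h$ with masses $mx_i$, where $x_i>0$ whenever $n_i\ge2$.

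We claim that $L_Y$ and $L_{Y'}$ are not mutually singular when they have the same $h$. Choose $u_0>0$ with $\kappa_2(x_1>u_0)>0$. For any $z_0>0$, the function $\tau$ is bounded on $[z_0/2,1]$. So there is $\delta>0$ such that $Q_s(z,[z/2,z])>0$ for all $s<\delta$ and $z\ge z_0$.

Now iterate (A.4), keeping only steps that retain at least the fraction $u_0/2$ of the mass. From any positive mass, a fixed comb then has a positive density at all sufficiently small ordered splitting times. This proves the claim.

The density of $M_j$ with respect to $M_j+M_{j'}$ is a function $R(T[n])$, because both measures have kernel $\Gamma$. On the $\sigma$-field generated by $(Y,T[n])$ it is also a function $R'(Y)$, because both have kernel $L$. So for almost every $Y$, we have $R=R'(Y)$ almost surely under $L_Y$.

By the claim, $R'$ depends only on $h$. From (A.5), for almost every $h$ there is $C(h)\in(0,\infty)$ with

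$$
x^{\mathbf n-1}\gamma_j^m=C(h)\,x^{\mathbf n-1}\gamma_{j'}^m\qquad\text{for }Q_h(1,\cdot)\text{-almost every }m. \tag{A.6}
$$

**Step 4: small times.** Let $O$ be an open neighborhood of $m\in U\cup\{1\}$. Then $Q_h(1,O)>0$ for all small $h$. For $m=1$ this follows from right-continuity. For $m\in U$, formula (A.4) for two particles and Fatou's lemma give

$$
\liminf_{h\to0}h^{-1}Q_h(1,O)\ge\tau(1)\,\kappa_2(O\times[0,1])>0.
$$

The measures in (A.6) are weakly continuous in $m$, by the bound in Step 2. Let $h\to0$ through values for which (A.6) holds. Taking masses that tend to $1$ shows that $C(h)$ has a positive finite limit $C$. Taking masses that tend to $m$ completes the proof. ∎

Fix an integer $N\ge\max(K,2)$. Note that $p(N,1,1)>0$ exactly when $\varpi(s_1>0,\ s_1+s_2<1)>0$.

**Case 1: $p(N,1,1)>0$.** Take $\mathbf n=(1,N,1)$, so that routes 0, 1 and 3 are usable.

Since $\gamma_0^m$ does not depend on $m$, comparison of routes 3 and 0 shows that

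$$
\int_{u>0} u^{b}\,\tau(mu)\,\kappa_2(du,dy),\qquad b\ge N,
$$

is the same for all $m\in U\cup\{1\}$. By uniqueness of moments and continuity, $\tau(mu)=\tau(u)$ for $m,u\in U$. Exchanging $m$ and $u$ shows that $\tau$ is constant on $U$.

Now set $m=1$. Routes 1 and 3 have the same total mass, so for them $C=1$. Their moments of $x_1x_2^{b-1}$ give

$$
a_{b+2}\,p(b,2)=p(b+1,2)\,a_b .
$$

Thus $p(b,2)/(a_ba_{b+1})$ is constant for $b\ge N$. Routes 0 and 3 show that $p(b,1,1)/(a_ba_{b+1})$ is a positive constant.

By (A.3), $1/a_{b+1}-1/a_b$ is then a positive constant, so $a_b=\nu/(b-\sigma)$ for $b\ge N$ and some $\nu>0$, $\sigma<N$. These moments show that the first marginal of $\kappa_2$ has density $\nu u^{-\sigma}$ on $(0,1]$.

Hence $U=(0,1]$ and $\tau$ is constant. The tree is a Markov tree, and Theorem 3.1 applies.

**Case 2: $p(N,1,1)=0$.** Now

$$
\kappa_2=\eta+c\,(\delta_{(1,0)}+\delta_{(0,1)})+c_0\,\delta_{(0,0)},
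$$

where $c_0\ge0$ and $\eta$ is carried by $\{x+y=1,\ x,y>0\}$.

*Suppose that $\eta=0$.* Then $c>0$, and real time $s$ corresponds to a deterministic homogeneous time $u(s)$. Condition on $T_{13}=T_{23}=h<T_{12}=h'$, with $h'<s$ and $s$ small.

Particle 3 has mass zero after $h$, so $T_{34}\le h$. On the other hand, $T_{14}>s$ with conditional probability at least

$$
\frac{c}{2c+c_0}\,e^{-(2c+c_0)u(s)}>0 .
$$

Approach a tree with three equal entries, less than $s$, through such configurations. Then do the same with labels 1 and 3 exchanged. The two limiting predictions differ, which is a contradiction.

*So $\eta\ne0$.* Take $\mathbf n=(N,N,N)$. Routes 1, 2 and 3 are usable and have equal total mass. By Lemma A.1, the restriction of $\gamma_3^1$ to the open simplex is symmetric.

Its moments

$$
G(i,j,l)=\int x_1^{i-1}x_2^{j-1}x_3^{l-1}\,\gamma_3^1(dx),\qquad i,j,l\ge N,
$$

equal $p(i,j)$ times a function of $(i+j,l)$. Hence

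$$
o(i,j):=\frac{p(i+1,j)}{p(i,j+1)}=\frac{G(i+1,j,l)}{G(i,j+1,l)}.
$$

Symmetry of $G$ gives $o(i,j)\,o(j,l)=o(i,l)$. So $o(i,j)=w(i)/w(j)$, where $w=o(\cdot,N)$.

By (A.3), $p(i+1,j)/p(i,j)=w(i)/\{w(i)+w(j)\}$. Computing $p(i+1,j+1)$ in both orders gives

$$
w(i+1)+w(j)=w(i)+w(j+1).
$$

Thus the positive sequence $w$ is affine.

If $w$ were constant, $\eta$ would be concentrated at $(\frac12,\frac12)$. On the open simplex, $\gamma_3^1$ would then be concentrated at $(\frac14,\frac14,\frac12)$, which is not symmetric.

So $w(i)\propto i+\alpha$ for some $\alpha>-N$. The ratios $p(N+i,N)/p(N,N)$ are then the moments of the Beta$(N+\alpha,N+\alpha)$ distribution. Therefore $\eta=\nu\{x(1-x)\}^\alpha dx$, and finiteness of $\eta$ forces $\alpha>-1$.

On the open simplex, the density of $\gamma_3^1$ is now proportional to

$$
\tau(1-x_3)\,(1-x_3)^{-\alpha}\,(x_1x_2x_3)^\alpha .
$$

Its symmetry forces $\tau(m)=\tau(1)m^\alpha$.

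Since $\alpha>-1$, we may take $K=1$ and apply Lemma A.1 with $\mathbf n=(1,1,1)$. This gives $\gamma_1^1=\gamma_3^1$.

- On $\{x_1=x_2=0,\ 0<x_3<1\}$, the measure $\gamma_1^1$ vanishes, whereas $\gamma_3^1$ has mass $c_0\int u\,\tau(u)\,d\eta$. So $c_0=0$.
- On $\{x_3=0,\ x_1,x_2>0\}$, the two measures are $c\,\tau(1)x_2^{1+\alpha}\eta$ and $c\,\tau(1)\eta$. So $c=0$.

This is case 3 of the theorem, with $\beta=\alpha-1$. ∎

### A.3 Proof of sufficiency in Theorem 3.2

Only case 3 remains. Put $\alpha=\beta+1>-1$, and rescale time so that $\nu=1$ and $\tau(m)=m^\alpha$. For bounded functions on $(0,1]$, define

$$
(\phi\star\psi)(m)=m^{-\alpha}\int_0^m y^\alpha\phi(y)\,(m-y)^\alpha\psi(m-y)\,dy .
$$

This is convolution conjugated by multiplication by $m^\alpha$, so it is commutative and associative. Also, $\phi\star\psi$ is bounded by a constant times $m^{1+\alpha}$.

For a binary dated tree $t$ with $n$ leaves, let $\phi_t(m)$ be $m^{n-1}$ times its density when the initial mass is $m$. A single leaf has $\phi=1$. By (A.4), a tree with root edge $\ell$ and subtrees $t',t''$ has

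$$
\phi_t=Q_\ell(\phi_{t'}\star\phi_{t''}). \tag{A.7}
$$

Since $Q_0$ is the identity and $\star$ is commutative and associative, (A.7) defines $\phi_t$ for every $t\in D_n$. The result does not depend on how multiple branchings are resolved.

Let $X$ be the tagged mass started from one. The function $E\{X(s)\}=\operatorname{pr}(T_{12}>s)$ is continuous by (A.4), so the monotone process $X$ has no fixed jump times. For functions extended by zero at the origin, self-similarity gives $Q_s\phi(m)=E\,\phi\{mX(m^\alpha s)\}$.

Induction and dominated convergence now show that $\phi_t(m)$ is bounded and jointly continuous in $m$ and the edge lengths. It is also positive. Indeed, in homogeneous time $-\log X$ is a subordinator without drift, which stays below any positive level for any given time with positive probability.

Fix a leaf $i$ and a time $s$ that is not an entry of $t$. Define $\phi_t^{i,s}$ by the same recursion, inserting multiplication by the current mass at time $s$ on the line leading to $i$. For almost every $t$,

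$$
G_i(s;t):=\frac{\phi_t^{i,s}(1)}{\phi_t(1)}=\operatorname{pr}(T_{i,n+1}>s\mid T[n]=t).
$$

The preceding argument shows that $G_i(s;\cdot)$ is continuous at each $t$ that does not have $s$ as an entry. By dominated convergence, for every $t$ it tends to one as $s\to0$ and to zero as $s\to\infty$.

Finally, if $s_i$ is the largest of $s_1,\ldots,s_n$, then

$$
\operatorname{pr}(T_{j,n+1}>s_j\text{ for all }j\mid T[n]=t)=G_i(s_i;t)\prod_{j\ne i}1\{t_{ij}>s_j\}.
$$

This holds for all rational $s_j$ on a set of $t$ of full measure, which is dense in $D_n$. As $t$ approaches any point of $D_n$, the right side converges for a dense set of $(s_1,\ldots,s_n)$, and the limits of $G_i$ give tightness. The formula therefore defines a weakly continuous probability kernel on all of $D_n$. ∎
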